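# The Price of Linearization in Unconstrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for unconstrained online convex optimization usually replace each loss by its tangent at the point played. We show that this step is lossy when regret is measured with high probability against a fixed loss sequence. We prove that every randomized learner that queries each loss only at its own play pays $\Omega(\|u\|\sqrt{T\log\|u\|/\log\log\|u\|})$, or fails at the origin, with constant probability, even on i.i.d. losses. We then give an algorithm (OUTRIDER) that evaluates two subgradients per round. With probability $1-\delta$ its regret is $O(1+\|u\|\sqrt{T\log(1/\delta)}+\|u\|\delta^{-1}\log(2+T\|u\|))$, up to powers of $\log^* T$. When no bound on the subgradients is known, a variant lowers the penalty for a gradient jump of ratio $\rho$ from $\exp(\Theta(\rho))$, which is optimal for deterministic learners, to $\exp(\sqrt\rho)$. The exponent $1/2$ cannot be improved.

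## 1 Online Convex Optimization

In unconstrained online convex optimization [1], a learner plays points $w_1,\dots,w_T$ in a real Hilbert space and is charged by continuous convex losses $\ell_1,\dots,\ell_T$. Its regret against a point $u$ is
$$R_T(u)=\sum_{t=1}^T \ell_t(w_t)-\ell_t(u).$$
We assume that $T$ is known, and we use three definitions.

**Oracle call:** After playing $w_t$, the learner may name a point $x$ and receive $\ell_t(x)$ and a subgradient in $\partial\ell_t(x)$.

**Fixed sequence:** A loss sequence is fixed if the losses, and the subgradient to be returned at each point, are chosen independently of the learner's random bits.

**Linearizing learner:** A learner, possibly randomized, is linearizing if its only oracle call in round $t$ is at $w_t$.

The usual reduction to linear losses produces linearizing learners. Two prices are known for having no constraint on $u$.

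The first is logarithmic. For $L$-Lipschitz losses and $R_T(0)=O(L)$, the optimal regret is of order $L\|u\|\sqrt{T\log(T\|u\|)}$ [3, 4, 5]. Even the leading constant is known when $R_T(0)$ may grow like $\sqrt T$ [6]. Gradient descent tuned with knowledge of $\|u\|$ has no such logarithm.

The second is exponential, and appears when $L$ is unknown. Let $L_t$ be the largest subgradient norm seen through round $t$, let $L_{\max}=L_T$, and let $\rho=\max_{t\ge2}L_t/L_{t-1}$. Cutkosky and Boahen [2] showed that a bound of order $L_{\max}\|u\|\log\|u\|\sqrt T$ needs an additive penalty exceeding $L_{\max}\exp(\rho^{1/2-\varepsilon})$, and they achieved $L_{\max}\exp(8\rho^2)$ up to a logarithmic factor. They later proved that with $\log^\nu$ in the main term, $1/2<\nu\le1$, the optimal penalty is $L_{\max}\exp(\Theta(\rho^{1/(2\nu-1)}))$ [7]. Subsequent work exchanges this penalty for terms polynomial in $\|u\|$ [8, 9, 10, 11].

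These lower bounds concern worst-case or expected regret, and the adversary of [2] watches $w_t$ and strikes when it crosses a threshold. A fixed convex sequence cannot watch the learner. Its linearization can, because the tangent depends on the point played. This suggests a question: *how much of the two prices is caused by linearizing?*

We first show that linearizing learners cannot escape the logarithm, up to a $\sqrt{\log\log}$ factor, even with constant probability on i.i.d. losses (Section 2). We then show that two oracle calls per round replace the logarithm in the leading term by a power of $\log^*T$, on every fixed sequence (Section 3). For $\|u\|=e^{\sqrt T}$ the separation is polynomial: roughly $T^{3/4}$ against $T^{1/2}$ per unit of $\|u\|$. Finally, we show that the optimal exponent of $\rho$ for randomized learners is $1/(2\nu)$, for every $\nu\ge1/2$ (Section 4). In particular, the original exponent $1/2$ of [2] is the correct one for high-probability regret.

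The closest earlier results concern stochastic optimization. Carmon and Hinder [13, 14] showed that the high-probability cost of an unknown distance to the optimum is doubly logarithmic for first-order methods. Lawrence et al. [15] removed this cost using full access to the samples. Those results bound the error of one output point on i.i.d. data, and do not bound regret. The high-probability regret bounds of [12] retain the logarithm.

## 2 Lower Bound for Linearizing Learners

**Theorem 1.** *Let $b$ be an integer with $32\le b\le T/16$, and let $U\ge(2^{14}b)^{256b}$. For every linearizing learner there is a distribution over $1$-Lipschitz convex losses on $\mathbb R$ such that, on i.i.d. draws, the event*
$$R_T(0)\le 1\quad\text{and}\quad R_T(U)\le \tfrac14U\sqrt{bT}\tag{1}$$
*has probability less than $1-2^{-12}$.*

For large $T$ and $U$ one may take $b=\Theta(\min\{T,\log U/\log\log U\})$. By averaging, (1) also fails with probability above $2^{-12}$ on some fixed sequence.

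*Proof.* To compete with $U$ on linear losses with a small drift, the learner must pass some scale too quickly to check that the drift persists there. We remove the drift at that scale and add a little curvature, which makes the learner's bets unfavorable.

Suppose that (1) has probability at least $1-2^{-12}$ under every distribution. Set
$$\alpha=\sqrt{b/T}\le\tfrac14,\qquad B_i=(2^{14}b)^i\le U,\qquad z_i=\frac{2^{-12}B_i}{\alpha T},\qquad 0\le i\le 256b .$$
We use the following distributions.

- Under $\mathbb P_0$, $\ell_t(w)=-\sigma_tw$, where $\sigma_t\in\{\pm1\}$ has mean $\alpha$.
- Under $\mathbb P_i$ for $i\ge1$, $\ell_t(w)=|w-\zeta_t|$. Here $\zeta_t=z_i$ with probability $\alpha$, and otherwise $\zeta_t$ is uniform on $[-B_i,B_i]$. The oracle returns the subgradient $-\sigma_t$, where $\sigma_t=1$ if $w_t\le\zeta_t$ and $\sigma_t=-1$ otherwise.

In both cases we add to each loss an independent $\mathcal N(0,16TU^2)$ constant, which does not affect regret. Let $\tau_i$ be the first $t$ with $\sum_{s\le t}w_s^2>B_i^2/16$, or $T+1$ if there is none. Write $G=-R_T(0)$.

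**Step 1: some scale is passed quickly.** By Hoeffding's inequality, $\mathbb P_0(\sum_t\sigma_t<\alpha T/2)\le e^{-b/8}\le e^{-4}$. Outside this event, (1) gives $G\ge U\alpha T/4$, so $\sum_tw_t^2\ge G^2/T\ge U^2b/16$. Hence $\mathbb P_0(\tau_i\le T)>0.98$ for every $i$.

Let $n_i$ count the rounds $t<\tau_i$ with $w_t>z_i$. At most $B_{i-1}^2/(16z_i^2)=2^{-8}/\alpha^2$ of them precede $\tau_{i-1}$. Since $\sum_i(\tau_i-\tau_{i-1})\le T$, some $i\ge1$ satisfies
$$\alpha^2\,\mathbb E_0n_i\le \frac{\alpha^2T}{256b}+2^{-8}=2^{-7}.$$
Fix this $i$, and drop it from $B_i,z_i,\tau_i$.

**Step 2: the learner does not notice the change.** For $t<\tau$ we have $|w_t|\le B/4$. Under $\mathbb P_i$ the conditional mean of $\sigma_t$ is then $m_t=\alpha-2\alpha\mathbf 1[w_t>z]-(1-\alpha)w_t/B$, and $|m_t|\le1/2$. The conditional KL divergence between the two laws of $\sigma_t$ is at most
$$\frac{(\alpha-m_t)^2}{1-m_t^2}\le\frac83\Big(4\alpha^2\mathbf 1[w_t>z]+\frac{w_t^2}{B^2}\Big).$$
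The loss values under the two laws differ by at most $2U$ before the Gaussian constant is added. By convexity of KL divergence, they contribute at most $1/(8T)$ per round.

By the chain rule, the divergence between the laws of the learner's random bits and its observations before $\tau$ is at most $\frac83(\frac1{32}+\frac1{16})+\frac18=\frac38$. These data determine whether $\tau\le T$. Pinsker's inequality gives
$$\mathbb P_i(\tau\le T)\ge0.98-\sqrt{3/16}>\tfrac12 .$$

**Step 3: passing the scale is risky.** Let $f(w)=|\zeta|-|w-\zeta|$ and $y=\min\{|w|/B,1\}$. For uniform $\zeta$ and $|w|\le B$, we have $\mathbb Ef(w)=-w^2/(2B)$ and $|f(w)|\le|w|$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb Ee^{f(w)/(4B)}\le1-y^2/16 .$$
This also holds for $|w|>B$, because clipping $w$ to $[-B,B]$ increases $f$. For $\zeta=z$ we have $e^{f(w)/(4B)}\le1+z/(2B)$. The mixture therefore satisfies $\mathbb Ee^{f(w)/(4B)}\le\exp(\alpha z/(2B)-y^2/32)$. Iterating over rounds,
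$$\mathbb E_i\exp\Big(\frac G{4B}+\frac1{32}\sum_ty_t^2\Big)\le\exp\Big(\frac{\alpha zT}{2B}\Big)=\exp(2^{-13}).$$

On the other hand, $G\ge-1$ with probability at least $1-2^{-12}$, and $\tau\le T$ implies $\sum_ty_t^2>1/16$. So the expectation is at least
$$e^{-1/(4B)}\Big(1-2^{-12}+\frac{1/2-2^{-12}}{512}\Big)\ge e^{-2^{-13}}(1+2^{-11}).$$
This gives $1+2^{-11}\le\exp(2^{-12})$, a contradiction. ∎

The obstacle is that a linearizing learner can explore a scale only by betting on it. We now separate exploring from betting.

## 3 OUTRIDER

OUTRIDER has three parts.

- A *base learner* proposes a point $v_t$ with $\|v_t\|\le r_t$. Whenever the radius $r_t$ doubles, it borrows a budget proportional to the increase. This lets it catch up with comparators at the new scale without paying a logarithm.
- Several *scouts* query points $c_t^j$ around $v_t$ and record how much they would have gained over $v_t$. Their losses are hypothetical, so they can be aggressive. The radius doubles when a scout's record gain becomes large.
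- The learner follows a scout only while that scout's record lies in one of a few narrow, randomly placed *windows*. It starts following at a record and stops at a higher record, so every completed episode is profitable. A fixed sequence is unlikely to end during an episode, and the profits repay what the base learner borrowed.

The base learner combines the magnitude–direction decomposition of [17] with a Prod update [18] started from a small weight, as in [19]. Doubling the scale in response to gains goes back to [3]. Committing at a random threshold against an oblivious adversary is an idea of Awerbuch et al. [16], and randomly shifted geometric grids are standard in competitive analysis [20].

Let $\Gamma_1=1$ and $\Gamma_{j+1}=2^{\Gamma_j}$. Let $k$ be the least index with $\Gamma_k\ge T$, so that $k=1+\log^*T$. The inputs are $\epsilon>0$, $\delta\in(0,1/2]$, and a nondecreasing function $\omega:(0,\infty)\to[1,\infty)$. Until Section 4 we need only $\omega\equiv1$. Define
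$$\kappa=\frac{\delta}{96k^2},\qquad \eta=\sqrt{\frac{2\ln(2/\kappa)}T},\qquad \beta=\tanh\eta,$$
$$H(r)=\sqrt T+\frac{\omega(2r)}{2\kappa},\qquad K_j(r)=\min\{\Gamma_j,\ 2k\kappa H(r)\}\quad(1\le j\le k).$$
Then $K_1=1$, $K_j(r)\le H(r)/2$, and $K_j(r)$ is nondecreasing in both $j$ and $r$. We write $\mathbb B$ for the unit ball and $\Pi$ for projection.

**Algorithm 1: OUTRIDER**

**Initialize:** $r_1=\epsilon/T$. Set $p_1,z_1$ and all $\xi_1^j,\mu_1^j,Y_0^j,M_0^j$ to zero. Draw $\theta$ uniformly from $[0,1)$. The windows are the intervals $[2^{i+\theta},2^{i+\theta+\delta/(2k)})$ for $i\in\mathbb Z$.

**For** $t=1,\dots,T$:

1. Activate all $k$ scouts (*parallel mode*), or one chosen uniformly and independently (*sampled mode*).
2. Set $v_t=p_tz_t$ and $d_t^j=\xi_t^j-\mu_t^jv_t/r_t$. Set $c_t^j=v_t+K_j(r_t)r_td_t^j$ if scout $j$ is active, and $c_t^j=v_t$ otherwise.
3. Call scout $j$ *open* if $M_{t-1}^j$ lies in a window. Play $w_t=v_t+\frac1k\sum_{j\text{ open}}(c_t^j-v_t)$.
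4. Query $v_t$, obtaining $h_t\in\partial\ell_t(v_t)$. Query each active $c_t^j$, obtaining $g_t^j\in\partial\ell_t(c_t^j)$. For inactive scouts set $g_t^j=0$.
5. Set $Y_t^j=Y_{t-1}^j+\ell_t(v_t)-\ell_t(c_t^j)$ and $M_t^j=\max\{M_{t-1}^j,Y_t^j\}$.
6. Set $r_{t+1}=2r_t$ if $\max_jM_t^j>r_tH(r_t)$, and $r_{t+1}=r_t$ otherwise.
7. Update
$$p_{t+1}=\min\{r_{t+1},\ p_t(1-\beta\,h_t\cdot z_t)+\kappa(r_{t+1}-r_t)\},\qquad z_{t+1}=\Pi_{\mathbb B}\big(z_t-h_t/\sqrt T\big),$$
$$(\xi_{t+1}^j,\mu_{t+1}^j)=\Pi_{\mathbb B\times[0,1]}\Big((\xi_t^j,\mu_t^j)-\big(g_t^j,\,-g_t^j\cdot v_t/r_t\big)/\sqrt T\Big).$$

Sampled mode makes two oracle calls and a constant number of vector operations per round. Parallel mode makes $k+1$ calls. Note that $\theta$ affects only the plays $w_t$. It has no influence on the queries or the updates.

**Theorem 2.** *Run OUTRIDER with $\omega\equiv1$ on $\ell_t/L$, where $\ell_1,\dots,\ell_T$ is a fixed sequence of $L$-Lipschitz convex losses. Let $\Lambda=\ln(2+T\|u\|/\epsilon)$. There is a universal constant $C$ such that, with probability at least $1-\delta$, the following holds for all $u$. In sampled mode,*
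$$R_T(u)\le \epsilon L+CL\|u\|\Big(k^2\sqrt{T\ln(1/\delta)}+\frac{k^4\Lambda}{\delta}\Big).$$
*In parallel mode,*
$$R_T(u)\le \epsilon L+L\|u\|\Big(\sqrt{2T\ln(1/\delta)}+Ck\sqrt T+\frac{Ck^3\Lambda}{\delta}\Big).$$

We derive this from a slightly stronger statement, proved in Appendix B. It also records a surplus $V$, which we will spend in Section 4. Let $N(x)=\log_2(2+2x/r_1)$ and
$$A(x)=\sqrt{2T\ln(1/\delta)}+36kH(x)+96kN(x)/\delta .$$

**Lemma 3.** *Fix a loss sequence and $0\le n\le T$. Run parallel mode, and suppose that all subgradients returned in rounds $1,\dots,n$ have norm at most $1$. Let $V=r_{n+1}\omega(r_{n+1})$ if $r_{n+1}>r_1$, and $V=0$ otherwise. With probability at least $1-\delta$, no scout is open in round $n+1$ and*
$$R_n(u)\le\epsilon+\|u\|\min\{T,A(\|u\|)\}-V\qquad\text{for all }u.$$
*For $1$-Lipschitz losses the same holds in sampled mode, with $A$ replaced by $kA+k\sqrt{2T\ln(2/\delta)}$.*

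*Proof of Theorem 2.* Apply Lemma 3 with $n=T$. Here $H=\sqrt T+48k^2/\delta$, $N(\|u\|)=O(\Lambda)$ and $V\ge0$. ∎

The next result, proved in Appendix C, explains the form of Theorem 2.

**Proposition 4.** *Consider any randomized learner on $\mathbb R$, with unlimited oracle calls, and fixed sequences of $1$-Lipschitz convex losses.*

*(a) Let $\delta\le e^{-8}$, $T\ge\delta^{-2}$ and $U\ge1$. Suppose that on every sequence, with probability at least $1-\delta$, $R_T(0)\le1$ and $R_T(U)\le aU\sqrt T$. Then $a\ge\sqrt{2\ln(1/\delta)}-3$.*

*(b) Let $64\le\ln U\le T$. Suppose that on every sequence, with probability at least $31/32$, $\max_{t\le T}R_t(0)\le1$ and $R_T(U)\le aU\sqrt T$. Then $a\ge\frac18\sqrt{\ln U}$.*

By (a), the term $\sqrt{2T\ln(1/\delta)}$ is optimal, including its constant. By (b), the logarithm returns if the adversary can watch the learner and choose when to stop.

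Part (b) also shows that $1/\delta$ in Theorem 2 cannot be replaced by a power of $\ln(1/\delta)$. Any prefix can be padded with zero losses, so a union bound turns a guarantee with $\delta=1/(64T)$ into the hypothesis of (b). Taking $\ln U=\sqrt T$ then forces $a\ge T^{1/4}/8$.

## 4 The Exponential Penalty with Unknown $L_{\max}$

We now drop the Lipschitz assumption. Let $L_t$ be the largest norm among all subgradients returned through round $t$. For linear losses this is the quantity used in [2]. We assume $L_1>0$, since playing $0$ incurs no regret while the subgradient there is zero.

The argument of [2] can be adapted to randomized learners and fixed sequences by using absolute-value losses.

**Theorem 5.** *Let $T\ge5$ and $U>0$. Suppose that a learner with unlimited oracle calls has $R_T(U)\le UT/4$ with probability at least $3/4$ on the sequence $\ell_t(w)=|w-U|$. Then there is a fixed sequence with $L_1=1$ and $L_{\max}=\rho=4T$ on which $R_T(0)\ge L_{\max}U/4$ with probability greater than $1/4$.*

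*Proof.* Let the oracle return subgradients of maximal norm. If $R_T(U)\le UT/4$, then $w_t\ge U/2$ in at least $T/2$ rounds. Since $\frac34(\frac T2-1)>\frac{T-1}4$, some fixed $t\ge2$ has $\mathbb P(w_t\ge U/2)>1/4$. Replace $\ell_t$ by $4T|w|$, and all later losses by zero. The law of $w_t$ is unchanged, and $w_t\ge U/2$ implies $R_T(0)\ge2TU-TU=L_{\max}U/4$. ∎

Suppose a learner guarantees, for every $T$ and with probability $3/4$, a bound of the form
$$L_{\max}\Big[\operatorname{polylog}(T,L_{\max}/L_1)\,(1+\|u\|)\sqrt T\ln^\nu(2+T\|u\|)+P(\rho)\Big].\tag{2}$$
For small $\varepsilon>0$ and large $T$, Theorem 5 applies with $\ln U=T^{1/(2\nu)-\varepsilon}$ and gives $P(4T)\ge U/8$. So the exponent of $\rho$ in $\ln P(\rho)$ is at least $1/(2\nu)$.

To match this, we use the restart scheme of [2]. In round 1 we play and query $0$. The remaining rounds are divided into epochs. If epoch $e$ begins in round $t$, we set $G_e=2L_{t-1}$. We run a fresh copy of OUTRIDER in parallel mode on the losses divided by $G_e$, with horizon $T$, $\epsilon=1$ and confidence parameter $\delta/(2e^2)$. The epoch ends with the first round in which a returned subgradient has norm above $G_e$.

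**Theorem 6.** *Let $\omega$ be unbounded, $P(x)=\sup(\{0\}\cup\{r:\omega(r)<x\})$ and $E=1+\log_2(L_{\max}/L_1)$. On every fixed sequence of convex losses, with probability at least $1-\delta$, for all $u$,*
$$\frac{R_T(u)}{L_{\max}}\le 6+2P(\rho)+C\|u\|\min\Big\{T,\ k\sqrt{T\ln\tfrac{2E}\delta}+\frac{k^3E^2}{\delta}\big(\omega(2\|u\|)+\ln(2+T\|u\|)\big)\Big\},$$
*where $C$ is universal. In particular, for fixed $\delta$ and $\nu\ge1/2$, the choice $\omega(r)=\max\{1,\ln r\}^{2\nu}$ gives*
$$R_T(u)=O\Big(L_{\max}\Big[k^{3/2}E\,\|u\|\sqrt T\ln^\nu(2+T\|u\|)+\exp\big(\rho^{1/(2\nu)}\big)\Big]\Big).$$

*Proof.* In parallel mode the queries are deterministic, and hence so are the epochs. We have $G_{e+1}>2G_e$ and $G_e\le2L_{\max}$. So there are at most $E$ epochs, and $\sum_eG_e\le4L_{\max}$.

Apply Lemma 3 to each epoch, omitting its violating round if it has one. All these applications succeed with probability at least $1-\sum_e\delta/(2e^2)\ge1-\delta$. The non-violating rounds of epoch $e$ then contribute at most
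$$G_e\big(1+\|u\|\min\{T,A_e(\|u\|)\}-V_e\big),$$
where $A_e$ and $V_e$ are the quantities of Lemma 3 for that copy.

Consider the violating round $t$ of epoch $e$, and let $r$ be the radius in that round. No scout is open, so $w_t=v_t$, and the round contributes at most $L_t(r+\|u\|)$. There are three cases.

- If $r$ is the initial radius, then $r\le1$.
- If $\omega(r)<\rho$, then $r\le P(\rho)$.
- Otherwise $V_e=r\omega(r)\ge r\rho$. Since $L_t\le\rho L_{t-1}\le\rho G_e$, we get $L_tr\le G_eV_e$.

Thus $L_tr-G_eV_e\le L_t(1+P(\rho))$ in every case. The values $L_t$ in violating rounds more than double from one epoch to the next, so they sum to at most $2L_{\max}$. Round 1 contributes at most $L_1\|u\|$. Adding these terms and substituting $A_e$ proves the first bound.

For the second, note that $P(\rho)\le\exp(\rho^{1/(2\nu)})$, and use $\min\{T,x+y\}\le x+\sqrt{Ty}$. ∎

Hence $1/(2\nu)$ is the optimal exponent for bounds of the form (2). At $\nu=1$ the penalty is $\exp(\sqrt\rho)$. At $\nu=1/2$, where the deterministic exponent $1/(2\nu-1)$ of [7] diverges, it is $\exp(\rho)$.

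## 5 Conclusions

We have shown that, for high-probability regret on fixed sequences, unconstrained online convex optimization is strictly easier than the problem that linearization produces. Linearizing learners pay essentially the full logarithmic price, while two oracle calls per round reduce it to a power of $\log^*T$. With unknown $L_{\max}$ the exponential penalty remains, but with a smaller exponent, which we determined exactly.

These are guarantees on quantiles of the regret. On the failure event the regret can be very large, as the lower bounds on expected regret require. We have not optimized the constants or run experiments. We do not know whether two calls suffice to remove the $\log^*T$ factors, whether one call away from the play suffices for Theorem 2, or whether the $\log\log$ factor in Theorem 1 is needed.

## Appendix A: Gradient Descent Regret

We use the following form of the tracking bound in [1].

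**Lemma 7.** *Let $x_{t+1}=\Pi(x_t-f_t/\sqrt T)$ on a closed convex set of diameter at most $\sqrt5$, where $\|f_t\|^2\le2$. Let $I\subseteq[1,T]$ be an interval, and let $(x_t^*)_{t\in I}$ be a path of length at most $1$ in the set. Then $\sum_{t\in I}f_t\cdot(x_t-x_t^*)\le6\sqrt T$.*

*Proof.* Projection is nonexpansive, so
$$f_t\cdot(x_t-x_t^*)\le\tfrac{\sqrt T}2\big(\|x_t-x_t^*\|^2-\|x_{t+1}-x_t^*\|^2\big)+\tfrac1{\sqrt T}.$$
Replacing $x_t^*$ by $x_{t+1}^*$ changes a squared distance by at most $2\sqrt5\,\|x_{t+1}^*-x_t^*\|$. The sum is therefore at most $(\frac52+\sqrt5+1)\sqrt T$. ∎

The lemma applies to $z_t$. It also applies to each $(\xi_t^j,\mu_t^j)$, because $\|v_t\|\le p_t\le r_t$.

## Appendix B: Proof of Lemma 3

Write $\Delta_t=\ell_t(v_t)-\ell_t(u)$ and $D=2\kappa\sqrt T(r_{n+1}-r_1)$. We bound $\sum_t\Delta_t$ separately over the rounds with $r_t>\|u\|$ and those with $r_t\le\|u\|$. We then show that the windows earn $D+V$. Lemmas 8 and 9 hold for every realization of the randomness.

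### B.1 Rounds with a large radius

**Lemma 8.** *For every $u$, $\sum_{t\le n}\Delta_t\le D+T\|u\|$. If $\|u\|\ge r_1$, then also*
$$\sum_{t\le n:\ r_t>\|u\|}\Delta_t\le D+\|u\|\big(\sqrt{2T\ln(1/\delta)}+14k\sqrt T\big).$$

*Proof.* Let $x_t=h_t\cdot z_t\in[-1,1]$, so that $\Delta_t\le p_tx_t-h_t\cdot u$. Note that $1/\beta\le1+1/\eta\le2\sqrt T$. The update gives $\beta p_tx_t\le p_t-p_{t+1}+\kappa(r_{t+1}-r_t)$. Summing, with $p_1=0$, yields $\sum_tp_tx_t\le D$. This proves the first claim.

For the second, let $a\le n$ be the first round with $r_a>\|u\|$; if there is none, the claim is trivial. The radius has just doubled, so $\kappa\|u\|/2\le p_a\le2\|u\|$. Since $\beta<1$, $p_t$ stays positive from then on.

Put $q=\|u\|\beta/\eta\le\|u\|$ and $\phi(p)=p-q\ln(p/\|u\|)$. Then $\phi\ge0$, $\phi'\le1$, and $\phi$ is increasing on $[q,\infty)$. In particular, capping $p$ at $r_{t+1}>q$ cannot increase $\phi$.

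By convexity, $e^{-\eta x}\le(1-\beta x)\cosh\eta\le(1-\beta x)e^{\eta^2/2}$ for $|x|\le1$. Hence, for $t\ge a$,
$$\phi(p_{t+1})-\phi(p_t)\le-\beta p_tx_t+q\big(\eta x_t+\eta^2/2\big)+\kappa(r_{t+1}-r_t).$$
Sum this, divide by $\beta$, and use $\phi(p_a)\le2\|u\|+q\ln(2/\kappa)$:
$$\sum_{t=a}^n(p_t-\|u\|)x_t\le D+4\|u\|\sqrt T+\|u\|\sqrt{2T\ln(2/\kappa)}.$$
By Lemma 7, $\sum_{t=a}^n(\|u\|x_t-h_t\cdot u)\le6\|u\|\sqrt T$. Finally, $2/\kappa=192k^2/\delta$ gives $\sqrt{2\ln(2/\kappa)}\le\sqrt{2\ln(1/\delta)}+4k$. ∎

### B.2 Rounds with a small radius

Since $\|d_t^j\|\le2$ and $\|h_t\|\le1$,
$$Y_t^j-Y_{t-1}^j\le2K_j(r_t)r_t\le4k\kappa\,r_tH(r_t)\le r_tH(r_t).\tag{3}$$
By induction and the doubling rule, it follows that
$$M_{t-1}^j\le r_tH(r_t)\qquad\text{and}\qquad Y_t^j\le2r_tH(r_t).\tag{4}$$

The next lemma is the main step. While scout $j$ works at a scale below $\|u\|$, each doubling of the radius costs only $2\|u\|H/K_j$ in regret. The cost of learning a direction is paid once per scout, rather than once per doubling.

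**Lemma 9.** *Let $I=[a,b]\subseteq[1,n]$ be an interval on which $K_j(r_t)r_t\le\|u\|$, and let $\mathcal R$ be the set of radii used in $I$. Then*
$$\sum_{t\in I:\ j\text{ active}}\Delta_t\le\|u\|\Big(20H(\|u\|)+\sum_{r\in\mathcal R}\frac{2H(r)}{K_j(r)}\Big).$$

*Proof.* We omit the superscript $j$. Let $\lambda_t=K_j(r_t)r_t$, which is nondecreasing, and let $\lambda_0=0$. Put
$$s_t=-g_t\cdot d_t,\qquad S_t=\sum_{m\le t}s_m,\qquad \bar S_t=\max_{0\le m\le t}S_m,\qquad e_t=Y_t-Y_{t-1}-\lambda_ts_t .$$
In inactive rounds $s_t=e_t=0$. In active rounds, the subgradient inequality at $c_t$, applied to $v_t$ and to $u$, gives
$$e_t\ge0,\qquad \Delta_t\le e_t+g_t\cdot(v_t-u).\tag{5}$$
Lemma 7 with comparator $(0,0)$ gives
$$S_t-S_m\ge-6\sqrt T\qquad(m\le t).\tag{6}$$
Summation by parts gives
$$Y_t-\sum_{m\le t}e_m=\sum_{m\le t}(\lambda_m-\lambda_{m-1})(S_t-S_{m-1}).\tag{7}$$

We bound the two terms in (5). By (4), (6) and (7),
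$$\sum_{t\in I}e_t\le\sum_{t\le b}e_t\le Y_b+6\lambda_b\sqrt T\le\|u\|\big(2H(\|u\|)+6\sqrt T\big).$$

For the second term, apply Lemma 7 with comparators $(u/\|u\|,\ r_t/\|u\|)$. They are feasible, they form a path of length at most $1$, and they correspond to the directions $(u-v_t)/\|u\|$. Together with (6), this yields
$$\sum_{t\in I}g_t\cdot(v_t-u)\le\|u\|\big(S_b-S_{a-1}+6\sqrt T\big)\le\|u\|\big(\bar S_b-\bar S_{a-1}+12\sqrt T\big).$$

It remains to bound the growth of $\bar S$. Let $[a',b']$ be the part of $I$ with radius $r$, and let $t\in[a',b']$. The terms of (7) with $m>a'$ vanish, so
$$2rH(r)\ge Y_t\ge K_j(r)\,r\,(S_t-\bar S_{a'-1}).$$
Thus $\bar S_{b'}-\bar S_{a'-1}\le2H(r)/K_j(r)$. Sum over $r\in\mathcal R$ and use $\sqrt T\le H(\|u\|)$. ∎

Now suppose $\|u\|\ge r_1$ and $H(\|u\|)\le T$. For each radius $r\le\|u\|$, let $j(r)$ be the largest $j$ with $K_j(r)r\le\|u\|$. It exists because $K_1=1$. It is nonincreasing in $r$, so the rounds with $j(r_t)=j$ form an interval.

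At most $N(\|u\|)$ radii are at most $\|u\|$, and each satisfies
$$\frac{2H(r)}{K_j(r)}=\max\Big\{\frac{2H(r)}{\Gamma_j},\ \frac{96k}\delta\Big\}.$$
For $j=k$ the second entry is the larger, since $H(r)\le T\le\Gamma_k$. If $j(r)=j<k$, then $\|u\|2^{-\Gamma_j}<r\le\|u\|$, which leaves at most $\Gamma_j$ radii. The first entries therefore total at most $2H(\|u\|)$ for each such $j$. Applying Lemma 9 to each of the at most $k$ intervals gives
$$\sum_{t\le n:\ r_t\le\|u\|}\Delta_t\,\mathbf 1[j(r_t)\text{ is active in round }t]\le\|u\|\Big(22kH(\|u\|)+\frac{96kN(\|u\|)}\delta\Big).\tag{8}$$

### B.3 Profit from the windows

**Lemma 10.** *With probability at least $1-\delta/2$, no scout is open in round $n+1$. On that event,*
$$\sum_{t\le n}\ell_t(w_t)\le\sum_{t\le n}\ell_t(v_t)-D-V.$$

*Proof.* Each $M_n^j$ is independent of $\theta$, so it lies in a window with probability at most $\delta/(2k)$. This proves the first claim.

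By convexity, $\ell_t(w_t)\le\ell_t(v_t)-\frac1k\sum_{j\text{ open}}(Y_t^j-Y_{t-1}^j)$. Let $[a,b]\subseteq[1,n]$ be a maximal run of rounds in which scout $j$ is open. Then $a\ge2$, and the scout is not open in round $a-1$ or in round $b+1$. So $M^j$ increased in rounds $a-1$ and $b$, which means that $Y^j_{a-1}=M^j_{a-1}$ and $Y^j_b=M^j_b$. The run therefore earns $(M_b^j-M_{a-1}^j)/k\ge0$.

If $r_{n+1}=r_1$, then $D=V=0$ and we are done. Otherwise let $r=r_{n+1}/2$ and $X=rH(r)$. Some scout's record exceeded $X$ in the round of the last doubling. By (3), all its increments through that round were at most $4k\kappa X$.

Take the window whose left end $x$ lies in $(X/4,X/2]$. This window lies below $X$, and its length is at least $x\delta\ln2/(2k)\ge8k\kappa X$. The record entered it at a value of at most $x+4k\kappa X$, and later passed its right end. The corresponding run earns at least
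$$4\kappa X=2\kappa r_{n+1}\sqrt T+r_{n+1}\omega(r_{n+1})\ge D+V.\qquad∎$$

### B.4 Combining the bounds

*Proof of Lemma 3.* Work on the event of Lemma 10. The first claim of Lemma 8 gives $R_n(u)\le T\|u\|-V$. This settles the cases $\|u\|<r_1$ and $H(\|u\|)>T$, so we may assume that (8) applies.

In parallel mode every indicator in (8) equals $1$. Adding (8), the second claim of Lemma 8, and Lemma 10 gives $R_n(u)\le\|u\|A(\|u\|)-V$.

In sampled mode, first fix $u$. The quantities $v_t$ and $r_t$ are determined before the scout of round $t$ is drawn. Hence the variables
$$\Delta_t\big(1-k\,\mathbf 1[j(r_t)\text{ is active in round }t]\big),$$
taken to be zero when $r_t>\|u\|$, are martingale differences. Each has conditional range at most $2k\|u\|$. By the Azuma–Hoeffding inequality, their sum is at most $k\|u\|\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$. Adding $k$ times (8), Lemma 8 and Lemma 10 proves the claim for this $u$ with probability at least $1-\delta$.

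To cover all $u$ at once, write the inequality as
$$\sum_{t\le n}\ell_t(w_t)+V\le F(u).$$
The left side does not depend on $u$, and $F$ is not random because the sequence is fixed. Choose points $u_m$ with $F(u_m)$ nonincreasing and tending to $\inf F$. The corresponding events are nested, so their intersection has probability at least $1-\delta$. ∎

## Appendix C: Proof of Proposition 4

For signs $\sigma_t$, let $\ell_t(w)=|w-U|$ if $\sigma_t=1$, and $\ell_t(w)=|w|$ otherwise. Clipping the plays to $[0,U]$ only lowers the losses, so assume $w_t\in[0,U]$. Then
$$R_t(0)=-\sum_{s\le t}\sigma_sw_s,\qquad R_T(U)=R_T(0)+U\sum_t\sigma_t.$$

**Part (a).** Draw the signs uniformly. Put $y=\sqrt{2\ln(1/\delta)}\ge4$, $S=\sum_t\sigma_t/\sqrt T$ and $G=-R_T(0)/(U\sqrt T)$. We have $\mathbb EG=0$ and $\mathbb Ee^{\lambda G}\le e^{\lambda^2/2}$ for all $\lambda$. By Jensen's inequality, an event of probability $\pi\le\delta$ contributes at least $-\pi\sqrt{2\ln(1/\pi)}\ge-\delta y$ to $\mathbb EG$.

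On the success event, $G\ge(S-a)_+-\delta$. This event has probability at least $1-\delta$ conditionally on the signs. Therefore
$$0\ge(1-\delta)\,\mathbb E(S-a)_+-\delta-\delta y,$$
and so $\mathbb E(S-a)_+\le\delta(y+2)$.

For a standard normal $Z$ and any $1$-Lipschitz $f$, the Wasserstein central limit theorem gives $|\mathbb Ef(S)-\mathbb Ef(Z)|\le3/\sqrt T$ [21, Chapter 3]. Hence $\mathbb E(Z-a)_+\le\delta(y+5)$. If $a\le y-3$, however, then
$$\mathbb E(Z-a)_+\ge\mathbb P(y-2\le Z\le y-1)\ge\frac{\delta\,e^{y-1/2}}{\sqrt{2\pi}}>\delta(y+5),$$
a contradiction.

**Part (b).** Suppose $a<\frac18\sqrt{\ln U}$. Let $\mathbb P_m$ draw i.i.d. signs with mean $m=\frac12\sqrt{(\ln U)/T}\le\frac12$, and let $\mathbb P_0$ draw them uniformly. Put $X_t=1-R_t(0)$, and call round $t$ uncovered if $w_t>X_{t-1}$.

The first uncovered round makes $X_t$ negative with conditional probability at least $1/4$. So an uncovered round occurs with $\mathbb P_m$-probability at most $1/8$. By Hoeffding's inequality, $\mathbb P_m(\sum_t\sigma_t<mT/2)\le e^{-2}$. When $\sum_t\sigma_t\ge mT/2$, success implies $X_T\ge UmT/4\ge U$.

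Let $\mathcal E$ be the event that no round is uncovered and $X_T\ge U$. Then $\mathbb P_m(\mathcal E)\ge1-\frac18-\frac1{32}-e^{-2}>\frac12$. Under $\mathbb P_0$, the process $X$ stopped before the first uncovered round is a nonnegative martingale, so $\mathbb P_0(\mathcal E)\le1/U$. The data-processing inequality gives
$$\tfrac14\ln U=Tm^2\ge \mathrm{KL}(\mathbb P_m\|\mathbb P_0)\ge\tfrac12\ln U-\ln2,$$
which is false for $\ln U\ge64$. ∎
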